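# Short Proofs for the Approximability of Robust Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust network design in undirected graphs with single-path oblivious routing. For the universe of demands routable on a given capacitated tree, Olver and Shepherd showed that hierarchical hubbing costs at most 8 times the optimum, and at most twice the optimum if the tree has unit capacities. Both bounds hold even against dynamic fractional routing. We give a short proof. Linear programming duality puts lengths on the tree, and each node then tosses one coin to choose between its parent's hub and the nearest leaf below it. A variant lowers 8 to $2\mathrm e<5.44$, which is best possible for comparison with the most expensive single demand.

We also give a brief verification of their reduction from uniform buy-at-bulk network design. With a theorem of Andrews, it yields polylogarithmic hardness for general polytopes of demands, assuming $\mathrm{NP}\not\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.

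*Keywords:* robust network design; hierarchical hubbing; zero-extension

## 1. Introduction

In robust network design (RND), introduced by Ben-Ameur and Kerivin [3], capacity must be bought before the traffic is known. We are told only a *universe* of possible demands. We must fix a path for each pair of terminals and buy enough capacity to carry any one demand of the universe along these paths.

Olver and Shepherd [17] proved two results about this problem. The first is that it contains uniform buy-at-bulk network design, and so inherits its hardness. The second, which takes up most of their paper, concerns the universe of demands routable on a capacitated tree $T$. Their *hierarchical hubbing* algorithm maps $T$ into the network as cheaply as possible. They prove that it is an 8-approximation, and a 2-approximation for unit capacities.

Their analysis associates a demand matrix with each partition of $T$ into connected pieces containing one leaf each. It samples a partition by coupled random walks and computes the expected load on every tree edge. For general capacities, two kinds of edges must first be contracted to make this load bounded.

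The main purpose of this note is to replace that analysis. We construct no demand matrices, compute no loads and leave the tree unchanged. Instead we round the dual of the linear program for the most expensive demand. The factor 2 comes from a family of edge-disjoint paths (§3.4). The factor 8 comes from an induction that examines one edge at a time (§3.5). The only outside result needed is linear programming duality.

For completeness, §2 proves the first result too. The reduction there is that of [17], and only its verification is shortened. Section 4 contains two complements, which the main proofs do not use.

**Other related work.** When $T$ is a star, hubbing is optimal, by the VPN theorem of Goyal et al. [11]. For general $T$, Olver [16] showed that no other tree gives a cheaper hierarchical hubbing than $T$ itself.

Trading capacities for lengths by duality is a known technique; see Räcke [18] and Andersen and Feige [1]. Englert et al. [8] combine it with the zero-extension rounding of Calinescu et al. [5] to get constant-quality flow sparsifiers for trees, among other graphs. Lee [13, Lemmas 25 and 26] gives a self-contained argument for trees by random shifts, obtaining cut sparsifiers of quality 42. Goranci and Räcke [10] treat unit capacities. They obtain 4 from duality and a lemma of Gupta [12], and 2 from a load computation like the one in [17]. Lipschitz extension on trees, a related problem, was studied by Matoušek [14].

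The closest precedent for our rounding is Gupta's removal of Steiner points from trees with distortion 8 [12], as reproved by Filtser et al. [9]. Moving away from the root, they keep the current terminal while it is at most three times as far away as the nearest one. That rule preserves distances between terminals, but it can stretch a single edge arbitrarily, whereas we need a bound for each edge. We therefore maintain their factor of three only in expectation, using a biased coin in the spirit of Meyerson [15]. The path decomposition in §3.4 is familiar from work on Steiner trees [4]. The random offset in §4.1 is the standard device from online bidding [6].

### 1.1. Model and definitions

Let $G=(V,E)$ be a connected undirected graph with edge costs $c\ge0$, shortest-path distance $d$, and terminal set $W\subseteq V$. A *demand* $D$ assigns a value $D_{ij}\ge0$ to each unordered pair of distinct terminals. A *universe* $\mathcal U$ is a polytope of demands. A *template* chooses an $i$–$j$ path $P_{ij}$ for each pair, and costs
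$$\sum_{e\in E}c(e)\max_{D\in\mathcal U}\sum_{ij:\,e\in P_{ij}}D_{ij}.$$

Let $\mathrm{OPT}$ be the least cost of a template. Let $\mathrm{OPT}_{\rm dyn}$ be the least cost of capacities in which every $D\in\mathcal U$ can be routed fractionally, with a routing that may depend on $D$. Any network that carries $D$ costs at least $\sum_{ij}D_{ij}d(i,j)$. Hence
$$\mathrm{LB}(\mathcal U):=\max_{D\in\mathcal U}\sum_{ij}D_{ij}\,d(i,j)\;\le\;\mathrm{OPT}_{\rm dyn}\;\le\;\mathrm{OPT}.\tag{1}$$

## 2. Buy-at-bulk as a robust design problem

An instance of *uniform buy-at-bulk* consists of $G$, $c$, pairs $s_1t_1,\dots,s_kt_k$, and a nondecreasing concave function $f$ with $f(0)=0$. A solution chooses an $s_i$–$t_i$ path $P_i$ for each $i$, and pays $c(e)f(s)$ for an edge $e$ used by $s$ paths. Pendant edges of cost zero allow us to assume that the pairs are distinct.

Write $x_i$ for the demand between $s_i$ and $t_i$, let all other demands be zero, and put
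$$\mathcal B=\{x\in\mathbb R^k_+ : x(S)\le f(|S|)\text{ for all }S\subseteq\{1,\dots,k\}\}.$$

**Theorem 1** (Olver and Shepherd [17]). *Every choice of paths has the same cost in the buy-at-bulk instance as in the RND instance with universe $\mathcal B$. In particular, the optimal values and optimal routings agree. The polytope $\mathcal B$ can be separated in polynomial time and has a compact extended formulation.*

*Proof.* Suppose that $S=\{i:e\in P_i\}$ has size $s\ge1$. The capacity needed on $e$ is $\max_{x\in\mathcal B}x(S)\le f(s)$. Equality is attained by $x=\frac{f(s)}s\mathbf 1_S$. This vector lies in $\mathcal B$: if $S'$ meets $S$ in $j$ elements, concavity gives $x(S')=jf(s)/s\le f(j)\le f(|S'|)$.

To separate, sort $x$ and compare the sum of its $j$ largest entries with $f(j)$, for each $j$. That sum equals $\min_t\big(jt+\sum_i\max(x_i-t,0)\big)$, which gives an extended formulation of size $O(k^2)$. ∎

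The universe in [17] is the convex hull of the permutations of the vector $(f(j)-f(j-1))_{j=1}^k$. By Edmonds' greedy theorem [7], it is the set of maximal points of $\mathcal B$, so the two universes require identical capacities.

Andrews [2] proved that, for any $\epsilon>0$, uniform buy-at-bulk has no $O(\log^{1/4-\epsilon}n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. By Theorem 1, the same holds for RND with separable universes.

## 3. Tree-demands

### 3.1. The demand model

Let $T$ be a tree with leaf set $W$ and edge capacities $b\ge0$. Write $T_{ij}$ for its path between leaves $i$ and $j$. The universe of *tree-demands* is
$$\mathcal U_T=\Big\{D\ge0:\sum_{ij:\,g\in T_{ij}}D_{ij}\le b(g)\text{ for all }g\in E(T)\Big\}.$$

A *placement* is a map $h:V(T)\to V$ that fixes every leaf. We call $h(v)$ the *hub* of $v$, and define
$$\mathrm{cost}(h)=\sum_{uv\in E(T)}b(uv)\,d(h(u),h(v)),\qquad \mathrm{HH}(T)=\min_h\mathrm{cost}(h).$$

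**Theorem 2** (Olver and Shepherd [17]). *A template for $\mathcal U_T$ of cost at most $\mathrm{HH}(T)$ can be found in polynomial time. Moreover,*
$$\mathrm{HH}(T)\le 8\,\mathrm{LB}(\mathcal U_T),$$
*and the factor 8 may be replaced by 2 if $b\equiv1$. By (1), the template is within these factors of both $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm dyn}$.*

The theorem is immediate if $T$ is a single edge. Otherwise, root $T$ at a nonleaf node. From now on, an edge written $uv$ has parent $u$ and child $v$.

### 3.2. The hubbing algorithm

We recall the algorithm of [17], which proves the first assertion of Theorem 2. Let $C(v,z)$ be the least cost of the subtree below $v$, given that $h(v)=z$. At a leaf, $C(v,z)$ is $0$ for $z=v$ and $\infty$ otherwise. At any other node,
$$C(u,z)=\sum_{v\text{ child of }u}\ \min_{z'\in V}\big(b(uv)\,d(z,z')+C(v,z')\big).$$
This recursion finds a cheapest placement $h$ in polynomial time.

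For each tree edge $g=uv$, buy $b(g)$ units of capacity along a shortest $h(u)$–$h(v)$ path $Q_g$. These purchases cost $\mathrm{HH}(T)$ in total. Let $P_{ij}$ be an $i$–$j$ path in the union of the $Q_g$ with $g\in T_{ij}$. Any $D\in\mathcal U_T$ then loads an edge $e$ of $G$ by at most
$$\sum_{g:\,e\in Q_g}\ \sum_{ij:\,g\in T_{ij}}D_{ij}\;\le\sum_{g:\,e\in Q_g}b(g),$$
which is the capacity bought on $e$.

### 3.3. Lengths on the tree

It remains to show that a cheap placement exists. The linear program defining $\mathrm{LB}(\mathcal U_T)$ is feasible and bounded. By duality there are lengths $y\ge0$ on $E(T)$, with path distance $\rho$, such that
$$\sum_{g\in E(T)}b(g)y(g)=\mathrm{LB}(\mathcal U_T),\qquad \rho(i,j)\ge d(i,j)\quad\text{for all }i,j\in W.\tag{2}$$
All our hubs will be leaves of $T$, so we may bound their distances using $\rho$ in place of $d$.

Let $r(v)$ be the $\rho$-distance from $v$ to a nearest leaf below it, with $r=0$ at leaves. Then
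$$r(u)\le y(uv)+r(v)\qquad\text{for every edge }uv.\tag{3}$$
At each nonleaf $u$, *mark* one child edge for which equality holds. Following marked edges down from $v$ leads to a leaf $\ell(v)$ at distance $r(v)$.

### 3.4. Unit capacities

Let $b\equiv1$ and take $h=\ell$. A marked edge costs nothing. By (3), an unmarked edge $uv$ costs at most
$$r(u)+y(uv)+r(v)\le2\big(y(uv)+r(v)\big),$$
which is twice the length of the path from $u$ down to $\ell(v)$.

Each such path consists of one unmarked edge followed by marked edges. The paths are therefore edge-disjoint: walking up from any edge of a path, the first unmarked edge encountered identifies the path. Hence $\mathrm{cost}(\ell)\le2\sum_g y(g)=2\,\mathrm{LB}(\mathcal U_T)$.

### 3.5. Arbitrary capacities

**Lemma 1.** *There is a random placement $h:V(T)\to W$ such that $\mathbb E\,\rho(h(u),h(v))\le8\,y(uv)$ for every edge $uv$.*

*Proof.* Set $h=\ell$ at the root and work downwards. For an edge $uv$, abbreviate $y=y(uv)$ and $r=r(v)$. Using an independent coin, set
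$$h(v)=\begin{cases}\ell(v)&\text{with probability }p=\dfrac{2y}{r+2y},\\[2mm] h(u)&\text{otherwise.}\end{cases}$$
We take $p=1$ whenever $r=0$, so every leaf is fixed.

We claim that $\mathbb E\,\rho(v,h(v))\le3r(v)$ at every node. This is true at the root. If it is true at $u$, then (3) gives
$$\mathbb E\,\rho(v,h(u))\le y+3r(u)\le3r+4y.$$
Since $p(r+2y)=2y$, it follows that
$$\mathbb E\,\rho(v,h(v))\le p\,r+(1-p)(3r+4y)=3r,$$
proving the claim.

The hub changes along $uv$ only if the coin selects $\ell(v)$. It then moves by at most $\rho(h(u),v)+r$. Therefore
$$\mathbb E\,\rho(h(u),h(v))\le p\,(4r+4y)\le8y.\qquad∎$$

Multiply by $b(uv)$, sum over the edges, and apply (2). This gives $\mathrm{HH}(T)\le\mathbb E\,\mathrm{cost}(h)\le8\,\mathrm{LB}(\mathcal U_T)$, and completes the proof of Theorem 2. ∎

## 4. Two complements

### 4.1. The best constant against a single demand

Replacing the independent coins by one random offset improves the constant. Here $\mathrm e$ denotes Euler's number.

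**Proposition 1.** *For every $G$ and every capacitated tree $T$, we have $\mathrm{HH}(T)\le2\mathrm e\,\mathrm{LB}(\mathcal U_T)$. No smaller constant makes this inequality hold for all instances.*

*Proof.* Increase all lengths in (2) by an arbitrarily small amount, so that $r>0$ at nonleaf nodes. At the root, set $h=\ell$ and choose $\theta$ uniformly in $[0,1)$.

For an edge $uv$, let $w=\ln(1+y/r)$ in the notation of Lemma 1, with $w=\infty$ if $v$ is a leaf. Set $h(v)=\ell(v)$ if $\theta(u)+w\ge1$, and $h(v)=h(u)$ otherwise. For nonleaf $v$, put $\theta(v)=(\theta(u)+w)\bmod 1$, which is again uniform.

We claim that $\rho(v,h(v))\le(2\mathrm e^{\theta(v)}-1)\,r(v)$ at every nonleaf node. This is clear whenever $h(v)=\ell(v)$. If it holds at $u$, then (3) gives
$$\rho(h(u),v)+r\le2\mathrm e^{\theta(u)}(r+y).\tag{4}$$
When $\theta(u)+w<1$, the right side equals $2\mathrm e^{\theta(v)}r$, so the claim holds at $v$. When $\theta(u)+w\ge1$, inequality (4) bounds the distance that the hub moves. Thus
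$$\mathbb E\,\rho(h(u),h(v))\le2(r+y)\int_{1-w}^1\mathrm e^\theta\,d\theta=2\mathrm e\,y,$$
and the upper bound follows as before.

For the lower bound, fix $q>1$ and integers $\Delta>n\ge1$. Let $T$ be the complete $\Delta$-ary tree of height $n$, with its leaves at level 0. The edges between levels $k$ and $k-1$ share a total capacity $q^{-k}$ equally. Let $G$ be complete on $W$, with $c(ij)=2q^k$ when the lowest common ancestor of $i$ and $j$ has level $k$. Then $d=c$ is an ultrametric. Giving the edges below level $k$ length $q$ for $k=1$, and $q^k-q^{k-1}$ for $k\ge2$, yields a feasible dual solution. Hence $\mathrm{LB}(\mathcal U_T)\le1+n(1-1/q)$.

Fix a placement $h$, and let $v_n,\dots,v_0$ be a uniformly random path from the root to a leaf. Then
$$\mathrm{cost}(h)=\mathbb E\sum_{k=1}^n q^{-k}\,d(h(v_k),h(v_{k-1})).$$
With probability at least $1-n/\Delta$, no $h(v_k)$ lies in the subtree of $v_{k-1}$. In that event, $H_k:=d(v_0,h(v_k))\ge2q^k$ for $k\ge1$, while $H_0=0$.

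Split $1,\dots,n$ into maximal runs on which $H_k$ is constant. For a run $a,\dots,a+m-1$, we have $H_a\ne H_{a-1}$. The ultrametric inequality then gives
$$d(h(v_a),h(v_{a-1}))\ge H_a=H_{a+m-1}\ge2q^{a+m-1}.$$
The run therefore contributes at least $2q^{m-1}\ge2\mathrm e\,m(\ln q)/q$, using $\mathrm e^x\ge\mathrm e x$. Summing over the runs,
$$\mathrm{HH}(T)\ge(1-n/\Delta)\,2\mathrm e\,n(\ln q)/q.$$
Let $\Delta\to\infty$, then $n\to\infty$, then $q\to1$. The resulting lower bound on $\mathrm{HH}(T)/\mathrm{LB}(\mathcal U_T)$ tends to $2\mathrm e$. ∎

### 4.2. Universes approximated by trees

The application in [17, §4] concerns the universe of demands routable on a graph $H$. From a constant-congestion tree embedding of $H$, it derives the hypothesis of the following corollary with $\beta=O(1)$. The rest of that argument returns to the random demand matrices, but the bound against $\mathrm{LB}$ is enough.

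**Corollary 1.** *Suppose we are given capacitated trees $T_1,\dots,T_m$ with leaf set $W$, and convex weights $\lambda_i$, such that $\mathcal U\subseteq\mathcal U_{T_i}$ for all $i$ and $\sum_i\lambda_i\mathcal U_{T_i}\subseteq\beta\,\mathcal U$. Then the cheapest of the $m$ hubbing solutions supports $\mathcal U$ and costs at most $2\mathrm e\beta\,\mathrm{LB}(\mathcal U)$.*

*Proof.* Each solution supports $\mathcal U$. The maximum of a linear function is additive over Minkowski sums, so
$$\min_i\mathrm{HH}(T_i)\le2\mathrm e\sum_i\lambda_i\,\mathrm{LB}(\mathcal U_{T_i})\le2\mathrm e\beta\,\mathrm{LB}(\mathcal U).\qquad∎$$

## 5. Conclusion

Once the dual lengths are available, both guarantees for tree-demands follow from inequality (3) and the triangle inequality. The example in Proposition 1 limits only the comparison with $\mathrm{LB}$. It does not show that hubbing can be worse than $\mathrm{OPT}$, and we do not settle the generalized VPN conjecture of [17], that hubbing is always optimal for tree-demands. It does show that any proof of a factor below $2\mathrm e$ for $\mathrm{HH}(T)$ needs a lower bound that uses more than one demand.
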